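# A short proof that agnostic KWIK learning gives efficient reinforcement learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

A model learner that "knows what it knows" (KWIK) can be combined with a planner to explore a Markov decision process. Szita and Szepesvári (2011) proved that the resulting algorithm, KWIK-Rmax, is efficient even if the learner's hypotheses only approximate the environment. In this paper we give a short proof of their theorem. The Bellman equation yields a one-step inequality for the agent's loss, and one nonnegative supermartingale turns that inequality into a mistake bound. The argument uses no truncation horizon, escape events or Bernstein-type inequality. It also removes a logarithmic factor from the bound.

**Keywords:** KWIK learning, agnostic learning, PAC-MDP, supermartingales

## 1. Introduction

A KWIK learner (Li et al., 2011) must answer each query accurately or else pass, and it may pass only a bounded number of times. KWIK-Rmax uses such a learner to model its environment, and plans as if every state-action pair on which the learner passes were maximally rewarding. The main theorem of Szita and Szepesvári (2011, Theorem 5.6) bounds the number of steps at which this agent is far from optimal. It allows approximation error, general state and action spaces, and inexact, randomized planners.

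We prove this theorem in the same generality, with the same accuracy and confidence and with a smaller mistake bound. The proof rests on the inequality

$$Y_t\le \mathbb E[I_t+\gamma Y_{t+1}\mid\mathcal F_t].$$

Here $Y_t\in[0,1]$ measures how far the agent's return falls short of an optimistic value, and $I_t$ indicates a pass. Summing over $t$ suggests that $(1-\gamma)\sum_tY_t$ is of the order of the number of passes at most. A few lines of calculation show that this holds with high probability.

### 1.1. Motivation

The usual analysis of Rmax-type algorithms (Kakade, 2003; Strehl et al., 2009; Li et al., 2011) cuts the return off after $L$ steps. It then argues that the agent is either nearly optimal or likely to reach an unknown pair within those steps. Making this rigorous takes work. Szita and Szepesvári (2011) compare random measures on $L$-step trajectories and split time into $L$ residue classes to separate overlapping windows. In each class they apply a stopping-time argument and Freedman's inequality. Later analyses of other algorithms, such as those of Lattimore and Hutter (2012) and Zhang et al. (2021), also truncate. Working one step at a time makes all of this unnecessary.

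Several of our ingredients are borrowed. The auxiliary MDP and the simulation and optimism arguments in Lemma 3.2 go back to Kearns and Singh (2002) and Brafman and Tennenholtz (2002), and are also used by Szita and Szepesvári. The closest precedent that we know for Lemma 3.3 is the regret analysis of He et al. (2021). They expand the gap between an optimistic value and the agent's return by one step, but their fluctuation bounds grow with the length of the run. Converting a drift inequality into an exponential supermartingale is a classical method (Hajek, 1982), and Lemma 3.4 is a discounted form of the comparison between indicators and their conditional probabilities (Freedman, 1973). Our contribution is to combine the recursion and the supermartingale so that they replace the whole finite-horizon argument.

### 1.2. The organization of the paper

Section 2 defines the learner and the agent. Section 3 states the theorem and derives it from three lemmas, and Section 4 comments on the result. The lemmas are proved in the Appendix.

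## 2. From agnostic KWIK learning to KWIK-Rmax

The setting is that of Szita and Szepesvári (2011, Section 5). Fix non-empty Borel spaces $S$ and $A$ of states and actions, a discount factor $0<\gamma<1$, and $V_{\max}>0$. For an MDP $M$, write $M(s,a)=(P(\cdot|s,a),R(s,a))$ for the next-state distribution and the mean reward at $(s,a)$. Differences of such pairs are measured by

$$\|(\mu,\rho)\|=|\rho|+\gamma V_{\max}\,|\mu|(S),$$

where $|\mu|$ is the total variation of the signed measure $\mu$.

We write $V_M^\pi$ for the value function of a policy $\pi$, and $V_M^*=\sup_\pi V_M^\pi$. Consider the expression $R(s,a)+\gamma\int f\,dP(\cdot|s,a)$. Averaging it over $a\sim\pi(\cdot|s)$ defines the Bellman operator of a stationary policy $\pi$, and taking the supremum over $a$ defines the optimality operator. When rewards are bounded, these are $\gamma$-contractions in the supremum norm, with fixed points $V_M^\pi$ and $V_M^*$ (Bertsekas and Shreve, 1978, Chapter 9). Models, learners and planners are assumed measurable throughout.

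### 2.1. Agnostic KWIK learning

Let $\mathcal G$ be a class of environments and $\mathcal H$ a class of hypotheses, both consisting of MDPs over $(S,A)$, such that

$$\sup_{M\in\mathcal G}\ \inf_{H\in\mathcal H}\ \sup_{s,a}\|M(s,a)-H(s,a)\|\le D.$$

An adversary selects $M\in\mathcal G$ and then presents state-action pairs, chosen adaptively. For each pair, the learner either predicts a next-state distribution and a mean reward, or passes by answering $\perp$. After a pass, and only then, it is updated with a transition and a reward sampled from $M$ at that pair.

**Definition 2.1** *Let $\eta=rD+\epsilon$. A learner is an* agnostic $(D,r,\epsilon,\delta)$ KWIK-learner *for $(\mathcal H,\mathcal G)$ with KWIK-bound $B$ if, against every adversary, with probability at least $1-\delta$ it passes at most $B$ times and each prediction is within $\eta$ of $M(s,a)$ at the queried pair.*

### 2.2. The KWIK-Rmax construction

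Let $\mathcal F_t=\sigma(s_1,a_1,r_1,\dots,s_t)$ be the history at time $t$. Let $g_t(s,a)$ be the answer that the learner would give to $(s,a)$ at that time, and call $K_t=\{(s,a):g_t(s,a)\ne\perp\}$ the set of known pairs. At step $t$, KWIK-Rmax does the following.

1. It forms the MDP $\hat M_t$ that equals $g_t$ on $K_t$. Every pair outside $K_t$ leaves the state unchanged and pays $(1-\gamma)V_{\max}$.
2. It draws $a_t\sim\pi_t(\cdot|s_t)$, where $\pi_t$ is the stationary, possibly randomized, policy that the planner assigns to $\hat M_t$.
3. It observes $r_t$ and $s_{t+1}$, and updates the learner if and only if $(s_t,a_t)\notin K_t$.

As in the original analysis, $g_t$ is determined by the history, and the planner is called *$e_{\rm plan}$-accurate* if

$$V^{\pi_t}_{\hat M_t}(s_t)\ge V^*_{\hat M_t}(s_t)-e_{\rm plan}\quad\text{for all }t.$$

These are conditions (b) and (d) of Szita and Szepesvári (2011, Theorem 5.1), which they assume for their Theorem 5.6.

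**Definition 2.2** *The agent's expected return at time $t$ is $V_t=\mathbb E[\sum_{k\ge0}\gamma^kr_{t+k}\mid\mathcal F_t]$. Step $t$ is an* $\epsilon'$-mistake *if $V_t<V_M^*(s_t)-\epsilon'$. The number of such steps is denoted by $N_{\epsilon'}$.*

## 3. Efficient reinforcement learning with KWIK-Rmax

Bound (2) below is Theorem 5.6 of Szita and Szepesvári (2011). Bound (1) is the sharper form that our argument gives.

**Theorem 3.1** *Fix $\epsilon>0$, $r\ge1$ and $0<\delta\le1/2$, and suppose that the rewards of the MDPs in $\mathcal G$ are at most $(1-\gamma)V_{\max}$ in absolute value. Run KWIK-Rmax in some $M\in\mathcal G$, using an $e_{\rm plan}$-accurate planner and an agnostic $(D,r,\epsilon,\delta)$ KWIK-learner for $(\mathcal H,\mathcal G)$ with KWIK-bound $B$. Let*

$$\eta=rD+\epsilon,\qquad \epsilon'=\frac{5\eta}{1-\gamma}+e_{\rm plan}.$$

*Then, with probability at least $1-2\delta$,*

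$$N_{\epsilon'}\le\frac{1.8\,V_{\max}}{\eta}\Big(B+4\log\frac1\delta\Big).\tag{1}$$

*On the same event, with $L=\max\big(1,\lceil(1-\gamma)^{-1}\log(V_{\max}(1-\gamma)/\eta)\rceil\big)$,*

$$N_{\epsilon'}\le\frac{2V_{\max}(1-\gamma)L}{\eta}\Big\{B+(\sqrt{2B}+3)\sqrt{\log\tfrac L\delta}+6\log\tfrac L\delta\Big\}.\tag{2}$$

Let $\bar M_t$ be the MDP that agrees with $M$ on $K_t$ and with $\hat M_t$ elsewhere. This is the model that the agent would use if its predictions were exact. Define

$$v_t=V^{\pi_t}_{\bar M_t},\qquad Y_t=\frac{(v_t(s_t)-V_t)^+}{2V_{\max}},\qquad I_t=\mathbb I_{\{(s_t,a_t)\notin K_t\}},\qquad \alpha=\frac{\eta}{1-\gamma},$$

where $x^+=\max(x,0)$. All returns in $M$ and $\bar M_t$ lie in $[-V_{\max},V_{\max}]$, so $0\le Y_t\le1$.

The proof uses three lemmas. The first says that $v_t$ is nearly optimistic.

**Lemma 3.2** *With probability at least $1-\delta$, we have $\sum_tI_t\le B$ and $V_M^*(s_t)\le v_t(s_t)+2\alpha+e_{\rm plan}$ for all $t$.*

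The second holds whether or not the learner is accurate, so we never have to condition on its success.

**Lemma 3.3** *For every $t\ge1$, almost surely,*

$$Y_t\le\mathbb E[I_t+\gamma Y_{t+1}\mid\mathcal F_t].\tag{3}$$

The third sums this recursion.

**Lemma 3.4** *Let $(\mathcal F_t)_{t\ge1}$ be any filtration. Suppose that $Y_t\in[0,1]$ is $\mathcal F_t$-measurable, $I_t\in\{0,1\}$ is $\mathcal F_{t+1}$-measurable, and (3) holds for all $t$. Then for $0<\delta\le1/2$, with probability at least $1-\delta$,*

$$(1-\gamma)\sum_{t=1}^\infty Y_t\le2.7\Big(\sum_{t=1}^\infty I_t+4\log\frac1\delta\Big).$$

**Proof of Theorem 3.1** By Lemma 3.3, we may apply Lemma 3.4. With probability at least $1-2\delta$, its conclusion and that of Lemma 3.2 both hold, and then

$$\sum_{t=1}^\infty\big(V_M^*(s_t)-V_t-2\alpha-e_{\rm plan}\big)^+\le2V_{\max}\sum_{t=1}^\infty Y_t\le\frac{5.4\,V_{\max}}{1-\gamma}\Big(B+4\log\frac1\delta\Big).\tag{4}$$

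Each $\epsilon'$-mistake contributes more than $3\alpha$ to the left-hand side. Dividing by $3\alpha$ gives (1).

If $\epsilon'\ge2V_{\max}$, there are no mistakes and (2) is trivial. Otherwise $V_{\max}(1-\gamma)/\eta>5/2$, so $2(1-\gamma)L\ge2\log(5/2)>1.8$. Since also $L\ge1$, (1) implies (2). ■

## 4. Discussion

The factor $\log(V_{\max}(1-\gamma)/\eta)$ in the original bound is a cost of truncation, and it disappears together with the horizon. Inequality (4) says more than the theorem does. It bounds a total cost of exploration, in the spirit of Pazis and Parr (2016). On a single event it therefore controls the number of $(2\alpha+e_{\rm plan}+u)$-mistakes for every $u>0$.

The proof also needs optimism only for the optimal value, whereas the original argument asks for it under every stationary policy. Finally, our result concerns only the reduction to KWIK learning. The lower bounds of Szita and Szepesvári (2011) on agnostic KWIK learners still apply, so $B$ itself can be large.

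## Appendix A. Proofs for Section 3

**Proof of Lemma 3.2** Let $G$ be the event that $\sum_tI_t\le B$ and that $\|g_t(s,a)-M(s,a)\|\le\eta$ for all $t$ and all $(s,a)\in K_t$. Consider an adversary that simulates KWIK-Rmax in $M$ and presents the pairs $(s_t,a_t)$ to the learner, except that as soon as $g_t$ errs by more than $\eta$ at some known pair, it presents that pair instead.¹ Outside $G$, this adversary obtains an inaccurate prediction or more than $B$ passes. Hence $\mathbb P(G)\ge1-\delta$.

Assume that $G$ holds and fix $t$. Let $\hat T$ and $\bar T$ be Bellman operators of $\hat M_t$ and $\bar M_t$, either both for $\pi_t$ or both for optimality. Let $\hat v$ and $\bar v$ be their fixed points. The two models are within $\eta$ at every pair and $\|\bar v\|_\infty\le V_{\max}$, so the definition of the norm gives $\|\hat T\bar v-\bar T\bar v\|_\infty\le\eta$. Therefore

$$\|\hat v-\bar v\|_\infty\le\|\hat T\hat v-\hat T\bar v\|_\infty+\|\hat T\bar v-\bar T\bar v\|_\infty\le\gamma\|\hat v-\bar v\|_\infty+\eta,$$

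and $\|\hat v-\bar v\|_\infty\le\alpha$ in both cases.

Next, $V_M^*\le V_{\bar M_t}^*$. Indeed, any policy for $M$ can be followed in $\bar M_t$ until it first selects an unknown pair. Repeating that action forever then earns the largest possible reward at every remaining step.

Combining these facts with the accuracy of the planner, we have at the state $s_t$

$$V_M^*\le V_{\bar M_t}^*\le V_{\hat M_t}^*+\alpha\le V_{\hat M_t}^{\pi_t}+\alpha+e_{\rm plan}\le v_t+2\alpha+e_{\rm plan}.\qquad\blacksquare$$

¹ For uncountable spaces, the pair can be chosen measurably by the Jankov–von Neumann theorem: a Borel subset of a product of Borel spaces has a universally measurable projection and a universally measurable selector over that projection (Bertsekas and Shreve, 1978, Proposition 7.49).

**Proof of Lemma 3.3** Let $q_t$ be the value in $\bar M_t$ of taking $a_t$ at $s_t$ and then following $\pi_t$. Let $Q_t=\mathbb E[r_t+\gamma V_{t+1}\mid\mathcal F_t,a_t]$. Averaging over $a_t$ gives

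$$v_t(s_t)-V_t=\mathbb E[q_t-Q_t\mid\mathcal F_t].$$

The indicator $I_t$ is determined by $\mathcal F_t$ and $a_t$. If $I_t=1$, we simply use $q_t-Q_t\le2V_{\max}$. If $I_t=0$, then $\bar M_t$ agrees with $M$ at $(s_t,a_t)$. The learner is also not updated, so $v_{t+1}=v_t$. In this case $q_t=\mathbb E[r_t+\gamma v_{t+1}(s_{t+1})\mid\mathcal F_t,a_t]$, and hence

$$q_t-Q_t=\gamma\,\mathbb E[v_{t+1}(s_{t+1})-V_{t+1}\mid\mathcal F_t,a_t].$$

In both cases,

$$q_t-Q_t\le2V_{\max}\,\mathbb E[I_t+\gamma Y_{t+1}\mid\mathcal F_t,a_t].$$

The right-hand side is nonnegative, so averaging over $a_t$ and taking positive parts gives (3). ■

**Proof of Lemma 3.4** For $n\ge1$, define the $\mathcal F_n$-measurable variable

$$Z_n=(9-Y_n)\prod_{t<n}\big(\tfrac34\big)^{I_t}e^{(1-\gamma)Y_t/9}.$$

Since $9-Y_{t+1}\ge8$, multiplying it by $3/4$ lowers it by at least $2$. Multiplying (3) by $2-\gamma$ and using $\gamma(2-\gamma)\le1$ gives $(2-\gamma)Y_t\le\mathbb E[2I_t+Y_{t+1}\mid\mathcal F_t]$. These two facts, followed by $1-x\le e^{-x}$, yield

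$$\begin{aligned}
\mathbb E\big[(\tfrac34)^{I_t}(9-Y_{t+1})\mid\mathcal F_t\big]
&\le9-\mathbb E[2I_t+Y_{t+1}\mid\mathcal F_t]\\
&\le(9-Y_t)-(1-\gamma)Y_t\\
&\le(9-Y_t)\,e^{-(1-\gamma)Y_t/9}.
\end{aligned}$$

Thus $(Z_n)$ is a nonnegative supermartingale with $Z_1\le9$. Ville's (1939) inequality states that any nonnegative supermartingale satisfies $\mathbb P(\sup_nZ_n>c)\le\mathbb E[Z_1]/c$ for $c>0$. So, with probability at least $1-\delta$, we have $Z_n\le9/\delta$ for all $n$. Taking logarithms and using $9-Y_n\ge8$,

$$\frac{1-\gamma}{9}\sum_{t<n}Y_t\le\log\frac43\,\sum_{t<n}I_t+\log\frac98+\log\frac1\delta.$$

Finally, $\log(4/3)<0.3$ and $\log(9/8)<0.2\log2\le0.2\log(1/\delta)$. Multiplying by $9$ and letting $n\to\infty$ proves the lemma. ■

## References

Dimitri P. Bertsekas and Steven E. Shreve. *Stochastic Optimal Control: The Discrete Time Case.* Academic Press, 1978.

Ronen I. Brafman and Moshe Tennenholtz. R-MAX: a general polynomial time algorithm for near-optimal reinforcement learning. *Journal of Machine Learning Research*, 3:213–231, 2002.

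David Freedman. Another note on the Borel-Cantelli lemma and the strong law, with the Poisson approximation as a by-product. *The Annals of Probability*, 1(6):910–925, 1973.

Bruce Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 14(3):502–525, 1982.

Jiafan He, Dongruo Zhou, and Quanquan Gu. Nearly minimax optimal reinforcement learning for discounted MDPs. In *NeurIPS*, 2021. arXiv:2010.00587.

Sham M. Kakade. *On the Sample Complexity of Reinforcement Learning.* PhD thesis, University College London, 2003.

Michael Kearns and Satinder Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49:209–232, 2002.

Tor Lattimore and Marcus Hutter. PAC bounds for discounted MDPs. In *ALT*, 2012. arXiv:1202.3890.

Lihong Li, Michael L. Littman, Thomas J. Walsh, and Alexander L. Strehl. Knows what it knows: a framework for self-aware learning. *Machine Learning*, 82(3):399–443, 2011.

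Jason Pazis and Ronald Parr. Efficient PAC-optimal exploration in concurrent, continuous state MDPs with delayed updates. In *AAAI*, 2016.

Alexander L. Strehl, Lihong Li, and Michael L. Littman. Reinforcement learning in finite MDPs: PAC analysis. *Journal of Machine Learning Research*, 10:2413–2444, 2009.

István Szita and Csaba Szepesvári. Agnostic KWIK learning and efficient approximate reinforcement learning. In *COLT*, JMLR Workshop and Conference Proceedings 19, pages 739–772, 2011.

Jean Ville. *Étude critique de la notion de collectif.* Gauthier-Villars, 1939.

Zihan Zhang, Yuan Zhou, and Xiangyang Ji. Model-free reinforcement learning: from clipped pseudo-regret to sample complexity. In *ICML*, 2021. arXiv:2006.03864.
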